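\documentclass[10pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \P {\mathbb{P}}
\def \EE {\mathcal{E}}
\def \FF {\mathcal{F}}
\def \GG {\mathcal{G}}
\def \one {\mathbf{1}}
\def \a {\alpha}
\def \e {\varepsilon}

\begin{document}

\title{The logarithmic factor for random matrices\\
with independent heavy-tailed columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
Let $A$ be an $N \times n$ random matrix with independent isotropic columns of
length $\sqrt N$. Vershynin showed that the singular values of $A$ lie within
$C\sqrt{m \log n}$ of $\sqrt N$ in expectation, where $m$ measures the incoherence
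of the columns, and he asked whether the logarithm is needed. We prove that
$\sqrt{\log n}$ can always be replaced by a smaller factor, and that at no aspect
ratio can it be replaced by a constant. The optimal factor is
$\sqrt{\log n/\log\log n}$ when $N/n$ is at most polylogarithmic in $n$, and it is
$(\log n)^{1/4}$ when $N/n$ is at least a power of $n$. The main tool is an entropy
argument which reveals the columns in an order set by an extreme eigenvector of the
Gram matrix.

\section{Introduction} \label{s: introduction}

\paragraph{Independent columns and incoherence}
Consider an $N \times n$ matrix $A$, $N \ge n$, whose columns $A_j$ are independent,
are isotropic ($\E A_j \otimes A_j = I$), and satisfy $\|A_j\|_2 = \sqrt N$.
Its {\em incoherence parameter} is
\begin{equation} \label{m}
m = \frac1N \, \E \max_{j \le n} \sum_{k \ne j} \ip{A_j}{A_k}^2 .
\end{equation}
Isotropy forces $m \ge n-1$. The last of the four main theorems of \cite{V},
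Theorem~5.62 there, states that
\begin{equation} \label{old}
\E \Big\| \frac1N A^*A - I \Big\| \le C \sqrt{\frac{m \log n}{N}}, \qquad
\E \max_{j \le n} |s_j(A) - \sqrt N| \le C \sqrt{m \log n}.
\end{equation}
Section~5.7 of \cite{V} asks whether the logarithm is necessary, or whether $m$
already accounts for it.

\paragraph{The size of the logarithmic factor}
In Theorem~\ref{main} we replace $\log n$ in both inequalities \eqref{old} by
\begin{equation} \label{L}
L = \sqrt{\log n} + \frac{\log n}{\log \big( \frac Nn \log n \big)} .
\end{equation}
The assumptions are unchanged. In Theorem~\ref{lower} we construct, for all
$N \ge n \ge 3$, a matrix with i.i.d.\ columns and $m = O(n)$ which shows that one
cannot go below
\begin{equation} \label{L0}
L_0 = \sqrt{\log \min(n, N/n)} + \frac{\log n}{\log \big( \frac Nn \log n \big)} .
\end{equation}
Together these results identify the optimal replacement for $\sqrt{\log n}$ in the
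following regimes, up to constants that depend only on $\gamma$.
\begin{center}
\begin{tabular}{ll}
aspect ratio & optimal factor \\ \hline
$1 \le N/n \le (\log n)^{\gamma}$, \ $\gamma > 0$
  & $\sqrt{\log n/\log\log n}$ \\
$N/n \asymp \exp((\log n)^\gamma)$, \ $0 < \gamma \le 1/2$
  & $(\log n)^{(1-\gamma)/2}$ \\
$N/n \ge n^{\gamma}$, \ $\gamma>0$
  & $(\log n)^{1/4}$
\end{tabular}
\end{center}
In the remaining window $\sqrt{\log n} \ll \log(N/n) \ll \log n$ our bounds do not
match. But $L_0 \ge c (\log n)^{1/3}$ for every $N$, so an unbounded factor is needed
there as well.

\paragraph{Applications}
Suppose that $m = O(n)$. By \eqref{old}, the matrix $A/\sqrt N$ is an approximate
isometry once $N \gg n \log n$. Our two theorems show that the correct condition for
this class of matrices is
$$
N \gg \frac{n \log n}{\log\log n}.
$$
If $m = O(n)$ and $N \ge n^{1+\gamma}$, the singular values lie within
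$C_\gamma \sqrt n \, (\log n)^{1/4}$ of $\sqrt N$ in expectation. The upper bounds apply
in particular to independent samples from a tight frame of vectors of equal length.

\paragraph{Methods}
The proof of \eqref{old} decouples the Gram matrix and conditions on half of the
columns. The same route, with the matrix Chernoff inequality in place of Rudelson's,
gives the upper bound in the first line of the table. When $m = O(n)$ it gains
nothing from a large aspect ratio.

For taller matrices we take an extreme eigenvector of $A^*A/N - I$ and reveal the
columns one at a time, starting with those where the eigenvector is largest. We follow
the conditional densities of the columns not yet revealed. The eigenvalue equation
shows that these densities are rarely very small. The chain rule then shows that they
are rarely very large. Finally, when the densities are bounded, an entropy estimate for
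martingales controls the quadratic form.

\paragraph{Related sources}
Logarithms can be avoided under stronger moment assumptions; see \cite{V, PV} for
sub-gaussian columns and \cite{Tikhomirov} for $2+\e$ moments. Without such
assumptions, the closest results concern random sub-dictionaries \cite{Tropp08, CD}
and kernel matrices \cite{KRM}. They rest on decoupling and matrix concentration, and
their final bounds lose at least $\sqrt{\log n}$. We know of no earlier answer to the
question in \cite{V}.

The exponent $1/4$ is familiar from Seginer's theorem \cite{Seginer}. If the entries of
a fixed $n \times n$ matrix are multiplied by independent signs, the expected norm is at
most $C(\log n)^{1/4}$ times the largest length of a row or a column. A Gram matrix has
no such independence, and changing the signs of the columns of $A$ does not affect its
spectrum. Theorem~\ref{main} shows that Seginer's bound holds nevertheless when $A$ is
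tall enough. Further credits are given in Section~\ref{s: notes}.

\section{Preliminaries} \label{s: preliminaries}

\subsection{Gram matrices}

The letters $C, c$ denote positive absolute constants. For $T \subseteq [n]$ we write
$P_T$ for the coordinate projection, and $u_T = P_T u$. A {\em random subset} of $[n]$
is uniformly distributed and independent of everything else.

In our lemmas and propositions, $N \ge n \ge 16$ and $X_1,\ldots,X_n$ are independent
random vectors in $\R^N$ such that
\begin{equation} \label{assumptions}
\|X_j\|_2 \le 1, \qquad \E X_j \otimes X_j \preceq \frac1N I .
\end{equation}
Let $\mu_j$ be the law of $X_j$, let $X$ be the matrix with columns $X_j$, and let $H$
be $X^*X$ with its diagonal replaced by zeros. Put
$$
F = \|H\|, \quad f = \E F, \quad R = \max_j \|He_j\|_2, \quad
\rho = \frac nN, \quad p = \log n .
$$
We fix a number $r>0$ with $r^2 \ge \max(\E R^2, \rho)$, and we set $\theta = 1600 r^2$.
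Note that $\rho \le \min(r, r^2)$ and $\|X\|^2 \le 1+F$. By \eqref{assumptions} and the
Cauchy--Schwarz inequality, every real function $g$ satisfies
\begin{equation} \label{mean}
\Big\| \int g(y) \, y \, d\mu_j(y) \Big\|_2^2 \le \frac1N \int g^2 \, d\mu_j .
\end{equation}

For the purpose of bounding $f$ we may and do assume that each $\mu_j$ is
{\em finitely supported and symmetric}. Indeed, replace $X_j$ by its conditional
expectation with respect to a fine finite partition of the unit ball. This preserves
\eqref{assumptions} and changes $H$ by a uniformly small amount. Then multiply the $X_j$
by independent signs, which changes neither $F$ nor $R$.

\begin{lemma}[Concentration of the norm] \label{variance}
One has $\Var F \le 4 \E R^2$.
\end{lemma}

\begin{proof}
Let $F_j \le F$ be the norm of $H$ with row and column $j$ deleted. Let $u$ be a unit
vector with $Hu = \pm Fu$. Testing on $u - u_j e_j$ gives $F_j \ge F(1-2u_j^2)$. Also
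$F|u_j| = |(Hu)_j| \le R$. Hence $\sum_j (F-F_j)^2 \le 4 \sum_j F^2 u_j^4 \le 4R^2$.
Since $F_j$ does not depend on $X_j$, the Efron--Stein inequality \cite{BLM} gives
$\Var F \le \sum_j \E (F-F_j)^2$.
\end{proof}

\subsection{Sub-matrices with few rows}

We use the matrix Chernoff inequality in the following form
\cite[Theorem~5.1.1]{Tropp15}. If $Z_k$ are independent positive semidefinite
$d \times d$ matrices with $\|Z_k\| \le \theta$, then
\begin{equation} \label{Chernoff}
\E \Big\| \sum_k Z_k \Big\|
\le \frac{e^\lambda-1}{\lambda} \Big\| \sum_k \E Z_k \Big\|
+ \frac{\theta \log d}{\lambda} \qquad \text{for all } \lambda > 0.
\end{equation}

\begin{lemma}[Few rows] \label{few rows}
Let $B_1,\ldots,B_n \subseteq \R^N$ be fixed sets and let $J = \{j : X_j \in B_j\}$.
Then for every $\lambda>0$,
$$
\E \|P_J H\| \one_{\{R^2 \le \theta\}}
\le 4 \Big( e^\lambda \rho (1+f) + \frac{\theta}{\lambda} \log (1+\E|J|) \Big)^{1/2}.
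$$
\end{lemma}

\begin{proof}
For a random subset $T$ we have $P_J H = 4 \E_T P_{J \cap T} H P_{T^c}$. Condition on
$T$ and on $(X_j)_{j \in T}$. The columns $z_k = (\ip{X_j}{X_k})_{j \in J \cap T}$,
$k \notin T$, are then independent, and
$\|\sum_k \E z_k \otimes z_k\| \le \rho \|XP_T\|^2$. If $R^2 \le \theta$, all of them
satisfy $\|z_k\|_2^2 \le \theta$. Unless $J \cap T$ is empty, apply \eqref{Chernoff} to
$Z_k = z_k \otimes z_k \one_{\{\|z_k\|_2^2 \le \theta\}}$ in dimension $|J \cap T|$.
Now remove the conditioning, using Jensen's inequality and $\E \|X\|^2 \le 1+f$.
\end{proof}

\subsection{The length of a new row}

The number $r$ controls the rows that actually occur in $H$. We will also need to
control the row created by a fixed vector $x$ put in place of $X_j$. Define
$$
U_j(x) = \sum_{i \ne j} \ip{x}{X_i}^2 \one_{\{\ip{x}{X_i}^2 \le \theta\}} .
$$

\begin{lemma}[New rows] \label{new rows}
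There exist an event $\GG$ with $\P(\GG) \ge 0.99$, non-random symmetric sets
$\Omega_i \subseteq \R^N$ and non-random even functions $w_j \ge 0$ on $\R^N$ with the
following properties. On $\GG$ one has $X_i \in \Omega_i$ for all $i$. Moreover
$\sum_j \E w_j(X_j) \le 1$, and for all $j$ and $x$,
\begin{gather}
\sum_{i \ne j} \int_{\Omega_i} \ip xy^2 \one_{\{\ip xy^2 > \theta\}} \, d\mu_i(y)
  \le 2\theta \, w_j(x), \label{large entries} \\
\E (U_j(x) - 3\theta)_+ \one_\GG \le 4\theta \, w_j(x)^2 . \label{small entries}
\end{gather}
\end{lemma}

\begin{proof}
{\bf Step 1: Construction.}
Let $(X_j')$ be an independent copy of $(X_j)$, and let $\E'$ denote expectation with
respect to it. Set $Z_j(x) = \sum_{i \ne j} \ip{x}{X_i}^2$ and
$$
g_T = \E' \max_{j \le n} \sum_{i \in T \setminus \{j\}} \ip{X_j'}{X_i}^2,
\qquad T \subseteq [n].
$$
The variable $g_T$ depends only on $(X_i)_{i \in T}$, and it is monotone and subadditive
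in $T$. For each $T$ we have
$\E \max_{j \in T} \sum_{i \notin T} \ip{X_j'}{X_i}^2 \le \E R^2$. Averaging over a
random subset $T$ and using Jensen's inequality, we get $\E g_{[n]} \le 4r^2$. Let
$$
\GG = \{ g_{[n]} \le \theta/4 \}, \quad \GG' = \{ g_{[n]} \le \theta/2 \}, \quad
w_j(x) = \frac1\theta \, \E Z_j(x) \one_{\{Z_j(x) > \theta\}} \one_{\GG'},
$$
and let $\Omega_i = \{ y : \E' \max_{j \ne i} \ip{X_j'}{y}^2 \le \theta/4 \}$. Then
$\P(\GG) \ge 0.99$. The condition $X_i \in \Omega_i$ says that $g_{\{i\}} \le \theta/4$,
so it holds on $\GG$.

Fix a realization of $X$ in $\GG'$. The variables $Z_j' = Z_j(X_j')$ are independent,
and with probability at least $1/2$ none of them exceeds $\theta$. Restricting to the
events where exactly one does, we obtain
$$
\theta/2 \ge \E' \max_j Z_j' \ge \frac12 \sum_j \E' Z_j' \one_{\{Z_j' > \theta\}} .
$$
Integration over $\GG'$ gives $\sum_j \E w_j(X_j) \le 1$.

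{\bf Step 2: The two inequalities.}
If $\varphi \ge 0$ depends only on $(X_i)_{i \in T}$, then
\begin{equation} \label{extension}
\E \varphi \one_{\{g_T \le \theta/4\}} \le 2 \, \E \varphi \one_{\GG'} .
\end{equation}
Indeed, the event $\{g_{T^c} \le \theta/4\}$ is independent of $(X_i)_{i \in T}$, has
probability at least $1/2$, and together with $\{g_T \le \theta/4\}$ implies $\GG'$.
Applying \eqref{extension} with $T = \{i\}$ to each term in \eqref{large entries} and
summing proves \eqref{large entries}.

Let $i^*$ be the first index at which the partial sums of $U_j(x)$ exceed $\theta$. The
partial sum at $i^*$ is at most $2\theta$. So on $\{i^* = i\}$ we have
$(U_j(x)-3\theta)_+ \le (U_{>i} - \theta)_+$, where $U_{>i}$ is the sum of the terms
after $i$. By independence and \eqref{extension}, the left side of \eqref{small entries}
is at most
\begin{multline*}
\sum_i \P\{ i^* = i, \ g_{[i]} \le \theta/4 \} \cdot
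  \E (U_{>i}-\theta)_+ \one_{\{g_{[n] \setminus [i]} \le \theta/4\}} \\
\le 2 \, \P \big( \{Z_j(x) > \theta\} \cap \GG' \big) \cdot 2\theta \, w_j(x)
\le 4 \theta \, w_j(x)^2 .
\end{multline*}
This proves \eqref{small entries}.
\end{proof}

\section{Random matrices with heavy-tailed columns} \label{s: upper}

\begin{theorem}[Heavy-tailed columns] \label{main}
Let $N \ge n \ge 3$. Suppose that the columns $A_j$ of an $N \times n$ matrix $A$ are
independent and isotropic, and that $\|A_j\|_2 = \sqrt N$ almost surely. Define $m$ by
\eqref{m} and $L$ by \eqref{L}. Then
$$
\E \Big\| \frac1N A^*A - I \Big\| \le C \sqrt{\frac{mL}{N}}, \qquad
\E \max_{j \le n} |s_j(A) - \sqrt N| \le C \min \big( \sqrt{mL}, \, (mLN)^{1/4} \big).
$$
\end{theorem}

We deduce the theorem from two propositions, both stated in the setting of
Section~\ref{s: preliminaries}.

\subsection{Moderately tall matrices}

\begin{proposition}[Chernoff bound] \label{moderate}
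One has
$$
f \le C r \Big( 1 + \sqrt{\frac{p}{\log(p r^2/\rho)}} \Big).
$$
\end{proposition}

\begin{proof}
By Lemma~\ref{variance} and the Cauchy--Schwarz inequality,
$\E F \one_{\{R^2 > \theta\}} \le (f+2r)/40$. Add the bound of Lemma~\ref{few rows} with
$J = [n]$ and solve for $f$. This gives
$$
f \le C \big( r + \sqrt{e^\lambda \rho} + e^\lambda \rho + r \sqrt{p/\lambda} \big).
$$
Take $e^\lambda = \max(r/\sqrt\rho, \, p^{1/4})$, so that
$\lambda \ge \frac18 \log(pr^2/\rho)$. If $e^\lambda = r/\sqrt\rho$, each of the two
middle terms is at most $r$. Otherwise each is at most
$p^{1/4} r \le C r\sqrt{p/\lambda}$.
\end{proof}

\subsection{Very tall matrices}

\begin{proposition}[Entropy bound] \label{tall}
There is an absolute constant $C_0 \ge 1$ such that for every $D \ge p^{C_0}$,
$$
f \le C \Big( r \sqrt{\log D} + r \sqrt{\frac{p}{\log D}} + \rho D p \Big).
$$
\end{proposition}

\begin{proof}
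Put $c_0 = 10^{-3}$, and let $C_0, C_1$ be sufficiently large absolute constants. We may
assume that
\begin{equation} \label{f large}
f \ge C_1 r \big( \sqrt{\log D} + \sqrt{p/\log D} \big).
\end{equation}
The constants $C$ in Steps 1--6 do not depend on $C_0$ or $C_1$.

{\bf Step 1: Rounding an eigenvector and revealing the columns.}
By Lemmas~\ref{variance} and \ref{new rows}, with probability at least $2/3$ the event
$\GG$ occurs, $f/2 \le F \le 2f$, and $R^2 \le \theta$. Hence there are a non-random sign
$\sigma$ and an event $\EE$ with $\P(\EE) \ge 1/3$ on which these three conditions hold
and $\sigma F$ is an eigenvalue of $H$. On $\EE$ let $u = u(X)$ be a corresponding unit
eigenvector. Off $\EE$ let $u = 0$. Let $T$ be a random subset of $[n]$. Since $H$ has
zero diagonal,
\begin{equation} \label{form large}
\sigma \, \E \ip{Hu_T}{u_T} = \frac14 \E F \one_\EE \ge \frac{f}{24}.
\end{equation}

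Let $S$ be the least integer with $(1-c_0)^{S-1} \le c_0/\sqrt n$; then $S \le Cp$.
Round each coordinate of $u_T$ towards zero to the nearest of the numbers $0$ and
$\pm(1-c_0)^k$, $0 \le k < S$. The resulting vector $a$ satisfies
$\|u_T - a\|_2 \le 2c_0$.

Order the pairs $\tau = (k,j)$, $0 \le k < S$, $j \in [n]$, lexicographically, and
identify them with the {\em times} $1,\ldots,nS$. Write $j(\tau) = j$,
$\mu_\tau = \mu_j$ and $\a_\tau = (1-c_0)^k$. Thus $\a_\tau$ is non-increasing in $\tau$.
Call $\tau$ {\em active} if $|a_j| = \a_\tau$, and set
$$
\xi_\tau = \operatorname{sign}(a_j) X_j \ \text{ if $\tau$ is active}, \qquad
\xi_\tau = 0 \ \text{ otherwise}.
$$
By the eigenvalue equation, $a_j \ne 0$ implies $X_j \ne 0$. So $\tau$ is active if and
only if $\xi_\tau \ne 0$. Each index $j$ has at most one active time, and
$\sum_{\tau \text{ active}} \a_\tau^2 = \|a\|_2^2 \le 1$.

Let $\FF_t$ be generated by $T$, $(X_i)_{i \notin T}$ and $\xi_1,\ldots,\xi_t$. On the
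support of $\mu_\tau$ define the conditional density
$$
q_\tau(y) = \frac{\P\{\xi_\tau = y \mid \FF_{\tau-1}\}}{\mu_\tau(\{y\})}
\quad \text{for } y \ne 0, \qquad q_\tau(0) = 0.
$$
Put $\hat q_\tau = q_\tau(\xi_\tau)$ and
$\pi_\tau = \int q_\tau \, d\mu_\tau = \P\{\tau \text{ is active} \mid \FF_{\tau-1}\}$.

{\bf Step 2: Small densities are rare.}
Let $\Delta = Sp^4$. Let $a'$ be obtained from $a$ by keeping only the coordinates whose
active time satisfies $\hat q_\tau \le 1/\Delta$. We claim that
\begin{equation} \label{beta}
\beta := \E \|a'\|_2^2 \le C \Big( \frac{r^2}{f^2} + \frac1p \Big).
\end{equation}

Let $B = XP_{T^c}$, which is $\FF_0$-measurable, and let
$v_\tau = \a_\tau \xi_\tau \one_{\{\hat q_\tau \le 1/\Delta\}}$. Since $a'$ is supported
in $T$, we have $P_{T^c} H a' = B^* \sum_\tau v_\tau$. Therefore
$$
\E \|P_{T^c} H a'\|_2^2 = \sum_\tau \E \|B^* v_\tau\|_2^2
+ 2 \sum_\tau \E \Big\langle BB^* \sum_{t<\tau} v_t, \
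  \E[v_\tau \mid \FF_{\tau-1}] \Big\rangle .
$$
The first sum is at most $\theta\beta$, because $R^2 \le \theta$ on $\EE$. The vector
$B^* \sum_{t<\tau} v_t$ is the image of a coordinate restriction of $a$ under
$P_{T^c}H$. So $BB^* \sum_{t<\tau} v_t$ has norm at most $2f\sqrt{1+2f}$ on $\EE$, and it
vanishes off $\EE$. By \eqref{mean},
$\|\E[v_\tau \mid \FF_{\tau-1}]\|_2^2 \le \a_\tau^2 \pi_\tau/(N\Delta)$. Since there are
$nS$ times and $\sum_\tau \a_\tau^2 \E \pi_\tau \le 1$, we get
$$
\sum_\tau \E \big\| \E[v_\tau \mid \FF_{\tau-1}] \big\|_2
\le \sqrt{\rho S/\Delta} = \sqrt\rho / p^2 .
$$
As $\rho(1+2f) \le 3f^2$, it follows that
$\E \|P_{T^c} H a'\|_2^2 \le \theta\beta + 7f^2/p^2$.

On the other hand, $\ip{a'}{u} \ge \|a'\|_2^2$, so the eigenvalue equation gives
$$
\frac f2 \|a'\|_2^2 \le |\ip{Ha'}{u}|
\le 2 \|P_{T^c} H a'\|_2 + \|a'\|_2 \, \|H(u_T - u_{T^c})\|_2 .
$$
Averaging over $T$ shows that
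$\E \|H(u_T-u_{T^c})\|_2^2 = \E \sum_j u_j^2 \|He_j\|_2^2 \le r^2$. Taking expectations,
we obtain $f\beta/2 \le 81 r \sqrt\beta + 6f/p$. This implies \eqref{beta}.

{\bf Step 3: Large densities are rare.}
Fix a time $t$. By the chain rule, the conditional probability given $\FF_0$ of the
observed sequence $(\xi_1,\ldots,\xi_t)$ equals
$$
\prod_{\tau \le t \text{ active}} \hat q_\tau \, \mu_\tau(\{\xi_\tau\})
\prod_{\tau \le t \text{ inactive}} (1-\pi_\tau).
$$
For each active $\tau \le t$, this sequence prescribes the column $X_{j(\tau)}$ up to
sign. The indices $j(\tau)$ are distinct elements of $T$, and given $\FF_0$ the columns
$X_j$, $j \in T$, are independent with laws $\mu_j$. So the same probability is at most
$\prod_{\tau \le t \text{ active}} 2\mu_\tau(\{\xi_\tau\})$. Consequently
$$
\sum_{\tau \le t \text{ active}} \log (\hat q_\tau/2)
\le \sum_{\tau \le t \text{ inactive}} \log \frac{1}{1-\pi_\tau}.
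$$
Since $(1-\pi)\log\frac1{1-\pi} \le \pi$, the expectation of the right side is at most
the expected number of active times up to $t$. Thus
$\E \sum_{\tau \le t \text{ active}} (\log \hat q_\tau - 2) \le 0$ for every $t$.
Multiply by $\a_t^2 - \a_{t+1}^2 \ge 0$, where $\a_{nS+1} = 0$, and sum over $t$. With
$\log_+ = \max(\log, 0)$, the result is
\begin{equation} \label{positive negative}
\E \sum_{\tau \text{ active}} \a_\tau^2 \log_+ \hat q_\tau
\le 2 + \E \sum_{\tau \text{ active}} \a_\tau^2 \log_+ \frac{1}{\hat q_\tau}.
\end{equation}
For $q>0$ we have
$$
\log_+ \frac1q \le \log \Delta + p \, \one_{\{q \le 1/\Delta\}} + \log_+ \frac1{nq},
\qquad q \log_+ \frac{1}{nq} \le \frac1n .
$$
So the right side of \eqref{positive negative} is at most
$2 + \log\Delta + p\beta + \frac1n \sum_\tau \a_\tau^2$. By \eqref{beta}, this is at most
$C(\log p + pr^2/f^2)$.

Let $a''$ be obtained from $a$ by keeping only the coordinates whose active time
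satisfies $\hat q_\tau > D$. By $D \ge p^{C_0}$ and \eqref{f large},
\begin{equation} \label{large densities}
\E \|a''\|_2^2 \le \frac{C(\log p + pr^2/f^2)}{\log D} \le c_0^2 .
\end{equation}

{\bf Step 4: Removing exceptional columns.}
Let $\eta = 1/(DS)$ and $J = \{ j : w_j(X_j) > \eta \}$, with $w_j$ from
Lemma~\ref{new rows}. Then $\E|J| \le DS$ and $\log(1+DS) \le C \log D$. On $\EE$ we have
$\|a_J\|_2 \le \|u_J\|_2 \le 2\|P_JH\|/f$. Lemma~\ref{few rows} with $\lambda = 1$ and
\eqref{f large} give
$$
\E \|a_J\|_2 \le \frac Cf \big( rf + r^2 \log D \big)^{1/2} \le c_0 .
$$
Let $b$ be obtained from $a$ by setting to zero the coordinates in $J$ and those in the
support of $a''$. With \eqref{large densities} we get $\E\|u_T - b\|_2 \le 4c_0$. Since
$|\ip{Hu_T}{u_T} - \ip{Hb}{b}| \le 4f \|u_T-b\|_2$, inequality \eqref{form large} yields
\begin{equation} \label{b large}
|\E \ip{Hb}{b}| \ge f/50 .
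\end{equation}

Let $\zeta_\tau = \xi_\tau$ if $\hat q_\tau \le D$ and $w_{j(\tau)}(\xi_\tau) \le \eta$,
and let $\zeta_\tau = 0$ otherwise. Then $\zeta_\tau$ is $\FF_\tau$-measurable. Write
$t \prec \tau$ if $t < \tau$ and $j(t) \ne j(\tau)$. Then
$$
\ip{Hb}{b} = 2 \sum_{t \prec \tau} \a_t \a_\tau \ip{\zeta_t}{\zeta_\tau},
\qquad \sum_\tau \a_\tau^2 \, \P\{\zeta_\tau \ne 0\} \le 1.
$$

{\bf Step 5: Martingale decomposition.}
For $0 \le t < \tau$ define
$$
Q_{\tau,t}(y) = \frac{\P\{\zeta_\tau = y \mid \FF_t\}}{\mu_\tau(\{y\})}
\quad \text{for } y \ne 0, \qquad Q_{\tau,t}(0) = 0.
$$
This is a martingale in $t$. Its last term $Q_{\tau,\tau-1}(y)$ lies in $[0,D]$ by the
definition of $\zeta_\tau$, so all its terms do. Let
$d_{\tau,t} = Q_{\tau,t} - Q_{\tau,t-1}$. Conditioning on $\FF_t$ shows that
$\frac12 \E \ip{Hb}{b} = \Sigma_1 + \Sigma_2$, where
\begin{align*}
\Sigma_1 &= \sum_{t \prec \tau} \a_t\a_\tau \,
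  \E \int \ip{\zeta_t}{y} \, Q_{\tau,t-1}(y) \, d\mu_\tau(y), \\
\Sigma_2 &= \sum_{t \prec \tau} \a_t\a_\tau \,
  \E \int \ip{\zeta_t}{y} \, d_{\tau,t}(y) \, d\mu_\tau(y).
\end{align*}
In $\Sigma_1$ we may replace $\zeta_t$ by
$\E[\zeta_t \mid \FF_{t-1}] = \int x \, Q_{t,t-1}(x) \, d\mu_t(x)$. Applying
\eqref{mean} to both integrals and then the Cauchy--Schwarz inequality, we find
\begin{equation} \label{drift}
|\Sigma_1| \le \frac DN \Big( \sum_\tau \a_\tau \sqrt{\P\{\zeta_\tau \ne 0\}} \Big)^2
\le \rho D S .
\end{equation}

For $\Sigma_2$ we use the weights $\omega_{\tau,t} = 1/S + Q_{\tau,t} + Q_{\tau,t-1}$.
The Cauchy--Schwarz inequality gives $\Sigma_2^2 \le \mathcal I \, \mathcal V$, where
$$
\mathcal I = \sum_{t<\tau} \a_\tau^2 \,
  \E \int \frac{d_{\tau,t}^2}{\omega_{\tau,t}} \, d\mu_\tau, \qquad
\mathcal V = \sum_{t \prec \tau} \a_t^2 \,
  \E \int \ip{\zeta_t}{y}^2 \, \omega_{\tau,t}(y) \, d\mu_\tau(y).
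$$
Consider the entropy function $\Phi(q) = (1/S + q)\log(1+Sq) - q$. It satisfies
$\Phi''(q) = 1/(1/S+q)$ and $0 \le \Phi(q) \le q\log(1+Sq)$ for $q \ge 0$. By Taylor's
formula,
$$
\Phi(Q_{\tau,t}) - \Phi(Q_{\tau,t-1}) - \Phi'(Q_{\tau,t-1}) \, d_{\tau,t}
\ge \frac{d_{\tau,t}^2}{2\omega_{\tau,t}} .
$$
The linear term has mean zero, and the sum over $t$ telescopes. Hence
\begin{equation} \label{entropy}
\mathcal I \le 2 \sum_\tau \a_\tau^2 \, \E \int \Phi(Q_{\tau,\tau-1}) \, d\mu_\tau
\le 2 \log(1+DS).
\end{equation}

{\bf Step 6: The variance term.}
We estimate the contributions to $\mathcal V$ of the three terms in $\omega_{\tau,t}$.
By \eqref{assumptions}, the term $1/S$ contributes at most $\rho$. The term $Q_{\tau,t}$
contributes
$$
\E \sum_t \a_t^2 \sum_{\tau \succ t} \ip{\zeta_t}{\zeta_\tau}^2 \le \E R^2 \le r^2 .
$$
The term $Q_{\tau,t-1}$ contributes $\sum_t \a_t^2 \, \E \psi_t(\zeta_t)$, where
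$$
\psi_t(x) = \sum_{\tau \succ t} \int \ip xy^2 \, Q_{\tau,t-1}(y) \, d\mu_\tau(y)
$$
is an $\FF_{t-1}$-measurable function.

Let $j = j(t)$ and fix $x$ with $w_j(x) \le \eta$. We split the integrals in $\psi_t(x)$
according to whether $\ip xy^2 > \theta$. All $\zeta_\tau$ vanish off $\GG$, so
$Q_{\tau,t-1}$ vanishes outside $\Omega_{j(\tau)}$. By \eqref{large entries}, the part
with $\ip xy^2 > \theta$ is at most $DS \cdot 2\theta\eta = 2\theta$. Each index has at
most one active time, so the other part is at most
$\E[U_j(x) \one_\GG \mid \FF_{t-1}]$. Thus
$$
\psi_t(x) \le 5\theta + \E \big[ (U_j(x) - 3\theta)_+ \one_\GG \mid \FF_{t-1} \big].
$$
Integrate this against $Q_{t,t-1}(x) \, d\mu_j(x)$. This density is at most $D$, and it
vanishes where $w_j > \eta$. By \eqref{small entries},
$$
\E \psi_t(\zeta_t) \le 5\theta \, \P\{\zeta_t \ne 0\}
+ 4\theta D \eta \int w_j \, d\mu_j .
$$
Multiplying by $\a_t^2 \le 1$ and summing over $t$ gives at most
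$5\theta + 4\theta D\eta S = 9\theta$. Altogether $\mathcal V \le 10\theta$.

Combining this with \eqref{b large}, \eqref{drift} and \eqref{entropy}, we conclude that
$$
f/100 \le \rho DS + \sqrt{20\,\theta \log(1+DS)} \le C \rho Dp + C r\sqrt{\log D}.
$$
The proposition is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $X_j = A_j/\sqrt N$. Then $H = A^*A/N - I$ and $\E R^2 = m/N$. Since $m \ge n-1$, we
can take $r^2 = 2m/N$. We have to show that $f \le Cr\sqrt L$. For $n<16$ this follows
from $F \le \sqrt n \, R$, so assume $n \ge 16$. Write $\ell = \log(p/\rho)$, so that
$L = \sqrt p + p/\ell$.

If $\rho^{-1/2} \le p^{C_0+1}$, then $\ell \le C\log p$, and Proposition~\ref{moderate}
gives $f \le Cr\sqrt{p/\log p} \le Cr\sqrt L$. Otherwise we apply Proposition~\ref{tall}
with
$$
D = \min \big( \rho^{-1/2}/p, \ p^{C_0} e^{\sqrt p} \big) \ge p^{C_0}.
$$
Here $\rho Dp \le \sqrt\rho \le r$ and $\min(\ell/5, \sqrt p) \le \log D \le C\sqrt p$.
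So again $f \le Cr\sqrt L$.

Finally, $|z-1| \le \min(|z^2-1|, |z^2-1|^{1/2})$ for $z \ge 0$. Hence
$\max_j |s_j(A)/\sqrt N - 1| \le \min(F, \sqrt F)$, and Jensen's inequality gives the
bound on the singular values.
\end{proof}

\begin{remark}[Large incoherence]
By Proposition~\ref{moderate}, Theorem~\ref{main} also holds with $L$ replaced by
$1 + \log n/\log(\frac{2m}{n}\log n)$. So for $m \ge n^{1+\gamma}$ the incoherence
parameter does absorb the logarithm, at the cost of a constant depending on $\gamma$.
\end{remark}

\begin{remark}[Non-isotropic distributions]
Suppose only that $\|A_j\|_2 \le \sqrt N$ and $\E A_j \otimes A_j \preceq I$. The same
proof bounds the expected norm of the off-diagonal part of $A^*A/N$ by
$C\sqrt{\max(m,n) L/N}$.
\end{remark}

\section{Optimality of the logarithmic factor} \label{s: lower}

\begin{theorem}[Lower bound] \label{lower}
Let $N \ge n \ge 3$ and define $L_0$ by \eqref{L0}. There is a matrix $A$ as in
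Theorem~\ref{main}, with i.i.d.\ columns and $m \le Cn$, such that
$$
\E \Big\| \frac1N A^*A - I \Big\| \ge c \sqrt{\frac{mL_0}{N}}, \qquad
\E \max_{j \le n} |s_j(A) - \sqrt N|
\ge c \min \big( \sqrt{mL_0}, \, (mL_0N)^{1/4} \big).
$$
\end{theorem}

\begin{proof}
We construct the normalized columns $X_j = A_j/\sqrt N$ and keep the notation
$H, F, f, R, \rho, p$. For other vectors $Y_1,\ldots,Y_n$ we write $H(Y)$ and $R(Y)$.
The first goal is to achieve
\begin{equation} \label{goal}
\E R^2 \le C\rho, \qquad f \ge c\sqrt{\rho h}
\end{equation}
with $h$ as large as possible.

{\bf Step 1: Completion to an isotropic vector.}
Suppose $Y$ is a random vector in $\R^{N'}$, $N' \le N/2$, with $\|Y\|_2 \le 1$ and
$\E Y \otimes Y = I/N$. Let $W$ be an independent uniform unit vector in $\R^{N-N'}$, and
let $X_j$ be independent copies of $(Y, \sqrt{1-\|Y\|_2^2} \, W)$. These are unit vectors
with $\E X_j \otimes X_j = I/N$. Averaging over the $W_j$ shows that
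$f \ge \E\|H(Y)\|$. Also $R \le R(Y) + R(W)$.

The spherical distribution is sub-gaussian \cite[Example~5.25]{V}. Conditioning on $W_j$
therefore gives $\E \exp(cN \sum_{k \ne j} \ip{W_j}{W_k}^2) \le e^n$. By Jensen's
inequality, $\E R(W)^2 \le (n+\log n)/(cN) \le C\rho$. So it suffices to check
\eqref{goal} for the vectors $Y_j$.

Purely spherical columns ($N'=0$) satisfy \eqref{goal} with $h=1$, because
$f \ge \sqrt{n-1} \, \E|\ip{W_1}{W_2}| \ge c\sqrt\rho$. This is enough when $L_0$ is
bounded, so in Steps 2--4 we assume $n \ge 16$.

{\bf Step 2: Random blocks.}
Let $h \ge 2$ and $d \ge 1$ be integers. Put $\e = \sqrt{\rho d/h}$ and
$M = \lceil \e^{-3h} \rceil$, and assume that
\begin{equation} \label{epsilon}
\e \le 1/3, \qquad \e^{-4h} \le n.
\end{equation}
Then $M\e h \le \e^{-4h} \le n$ and $Md = M\e^2h/\rho \le \e N$. Let $V$ be a random unit
vector in $\R^d$ with $\E V \otimes V = I/d$. Define $Y \in (\R^d)^M$ as follows. Choose
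each of the $M$ blocks with probability $\e h/n$, and no block with the remaining
probability. Put an independent copy of $\sqrt\e \, V$ in the chosen block and zeros
elsewhere. Then $\E Y \otimes Y = \frac{\e^2h}{nd} I = I/N$, so Step~1 applies.

Let $K_i$ be the number of vectors among $Y_1,\ldots,Y_n$ that fall in block $i$. It is
binomial with mean $\e h$, so
$$
\P\{K_i \ge k\} \le (e \e h/k)^k \le \e^k \ \ (k \ge 3h), \qquad
\P\{K_i \ge h\} \ge \e^h e^{-2\e h} \ge \e^{2h}.
$$
The first bound and a union bound give $\E \max_i K_i \le 4h$.

Call $h$ unit vectors {\em aligned} if their pairwise inner products all equal
$d^{-1/2}$ or all equal $-d^{-1/2}$. Assume that
\begin{equation} \label{aligned}
\P\{ h \text{ independent copies of } V \text{ are aligned} \} \ge \e^h .
\end{equation}
Call block $i$ good if $K_i \ge h$ and the first $h$ copies of $V$ in it are aligned.
Multinomial counts are negatively associated \cite{JP}; in particular
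$\E \prod_i \phi(K_i) \le \prod_i \E\phi(K_i)$ for non-increasing $\phi \ge 0$. So the
probability that no block is good is at most
$$
\E \prod_{i \le M} \big( 1 - \e^h \one_{\{K_i \ge h\}} \big) \le (1-\e^{3h})^M \le 1/e.
$$
A good block gives $\|H(Y)\| \ge (h-1)\e/\sqrt d \ge \frac12\sqrt{\rho h}$. This proves
the second inequality in \eqref{goal}.

{\bf Step 3: One-dimensional blocks.}
Let $h = h_1 := \lfloor p/(2\log(p/\rho)) \rfloor$, and suppose that $h_1 \ge 9$. Take
$d=1$ and $V=1$. Then $\e \le 1/3$ and
$\e^{-4h} = (h/\rho)^{2h} \le (p/\rho)^{2h} \le n$. Condition \eqref{aligned} is trivial,
and $\E R(Y)^2 \le 4h\e^2 = 4\rho$. So \eqref{goal} holds with $h = h_1$.

{\bf Step 4: Mutually unbiased bases.}
Let $h = h_2 := \lfloor \frac13 \sqrt{\log\min(n,N/n)} \rfloor$, and suppose that
$h_2 \ge 3$. Thus $n$ and $1/\rho$ are at least $e^{9h^2}$. Let $d$ be the largest power
of $4$ for which $\e \le 4^{-h}$. Then $\e > 4^{-h}/2 \ge e^{-2h}$. It follows that
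\eqref{epsilon} holds, that $d = \e^2h/\rho \ge e^{8h^2}$, and that
$M \le 2e^{6h^2} \le d$.

When $d$ is a power of $4$, there are $d/2+1$ orthonormal bases of $\R^d$ such that any
two vectors from different bases have inner product $\pm d^{-1/2}$ \cite{CS, CCKS}. Let
$V$ be uniform on the union of $d/2$ of them. Take $4^h$ independent copies of $V$. With
probability at least $1 - 16^h/d \ge 1/2$ they come from distinct bases. In that case
some $h$ of them are aligned, since by Ramsey's theorem every two-coloring of the pairs
of a $4^h$-element set has a monochromatic subset of size $h$. A union bound shows that
the probability in \eqref{aligned} is at least
$\frac12 \binom{4^h}{h}^{-1} \ge 4^{-h^2} \ge \e^h$.

Two vectors $Y_j, Y_k$ in the same block have squared inner product at most $\e^2/d$,
unless they coincide. The expected number of such coinciding pairs is at most
$M(\e h)^2/d^2 \le 1/d$. Hence $\E R(Y)^2 \le (4h+1)\e^2/d \le 5\rho$. So \eqref{goal}
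holds with $h = h_2$.

{\bf Step 5: Conclusion.}
We have $L_0 \le 2(h_1+1) + 3(h_2+1)$. Therefore one of the constructions in Steps 1, 3
and 4 satisfies \eqref{goal} with $h \ge cL_0$. This gives $m \le Cn$ and the first
inequality of the theorem.

The proof of Lemma~\ref{variance} is valid for all $n$, so
$\E F^2 \le f^2 + C\rho \le Cf^2$. By the Paley--Zygmund inequality, $F \ge f/2$ with
probability at least $c$. Since
$\max_j |s_j(A)/\sqrt N - 1| \ge \sqrt{1+F} - 1 \ge \frac13 \min(F,\sqrt F)$, the second
inequality follows.
\end{proof}

\section{Notes} \label{s: notes}

\paragraph{For Section~\ref{s: preliminaries}}
Bounding the variance of an eigenvalue through its eigenvector is a standard use of the
Efron--Stein inequality; see \cite[Chapter~3]{BLM}. The decoupling in
Lemma~\ref{few rows} goes back to Bourgain and Tzafriri \cite{BT} and is used in
\cite{Tropp08, V}. Chr\'etien and Darses \cite{CD} combined it with the matrix Chernoff
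inequality. The stopping time that produces the square in \eqref{small entries} is the
one from Hoffmann-J{\o}rgensen's inequality; see \cite[Chapter~6]{LT}.

\paragraph{For Section~\ref{s: upper}}
Proposition~\ref{moderate} only optimizes a parameter in the known method. The main new
estimate is Proposition~\ref{tall}, and several of its ingredients have precedents.
Splitting a test vector by the size of its coordinates is common in this subject; see
e.g.\ \cite{Tikhomirov}. Conditioning on variables one at a time, and paying for
correlations with entropy, is the idea behind correlation rounding \cite{BRS, RT}. The
separate treatment of a small set of exceptional rows is reminiscent of the work of
Lata{\l}a, van Handel and Youssef \cite{LHY} on independent entries.

\paragraph{For Section~\ref{s: lower}}
Step~3 in the proof of Theorem~\ref{lower} is a damped version of the coordinate
distribution from \cite{V}, analyzed through the classical occupancy problem. Step~4
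realizes Seginer's example \cite{Seginer}, which has sign blocks of size about
$\sqrt{\log n}$, inside a Gram matrix. We do not know the optimal factor when
$\sqrt{\log n} \ll \log(N/n) \ll \log n$. It lies between $c\sqrt{L_0}$ and
$C(\log n)^{1/4}$.

\end{document}
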